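# Greedy D-optimal placement of sensors with few observation times: beyond the factor 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the D-optimal placement of $k$ sensors in a Bayesian linear inverse problem when each sensor reports at $n_t$ times. Greedy placement is known to collect a fraction $1-1/e$ of the optimal expected information gain. We show that this is not the right constant for any fixed $n_t$. As the information per sensor grows, the worst-case fraction tends to exactly $1-(1-1/n_t)^{n_t}$. This is the classical bound with the number of sensors replaced by the number of observation times. Uniformly over noise levels, budgets and parameter dimensions, the fraction exceeds $1-1/e$ for every $n_t$, and it equals $1-1/e+(1+o(1))/(2en_t)$ as $n_t\to\infty$. We also obtain an additive improvement of optimal order for sensors of arbitrary rank. Finally, unless NP ⊆ BPP, no polynomial-time method improves on $1-1/e$ by more than $O(\sqrt{\log n_t/n_t})$. Our main tool is an upper bound on the optimal criterion, obtained by averaging the posterior covariances along the greedy path.

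## 1. Introduction

The unknown coefficients or initial states of a physical model are usually inferred from a small number of instruments. Where those instruments stand determines how much can be learned. Bayesian D-optimal design chooses the locations that maximize the expected information gain. This is a combinatorial problem, and in practice it is solved only approximately. One would therefore like to know what share of the attainable information a computed design is certain to deliver.

In time-dependent problems, one sensor supplies a whole series of readings. Alexanderian and Saibaba [1] model this by letting a single design weight switch on $n_t$ observations, with $n_t=3$ in their advection-diffusion tests. Each sensor then adds an operator of rank at most $n_t$ to the prior-preconditioned data misfit Hessian. They use low rank to evaluate the criterion cheaply. We ask a different question: *does the low rank of each sensor's contribution also make good designs easier to find?* We show that it does, and that the ordinary greedy algorithm already benefits from it.

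**Related work.** With independent sensor errors, the D-optimal criterion is monotone and submodular [2, 3]. The theorem of Nemhauser, Wolsey and Fisher [4] therefore gives greedy placement an efficiency of at least $1-(1-1/k)^k>1-1/e$. Greedy selection of time-series sensors is used at large scale in [5], and is studied as block column selection in [6]. If $n_t$ is unrestricted, the problem contains maximum coverage, for which improving on $1-1/e$ is NP-hard [7]. Curvature gives better bounds on particular instances [8, 9]. It gives no uniform improvement, because many copies of one candidate drive the curvature to one.

For $n_t=1$ there are additive guarantees. Greedy selection loses at most $2\log k!$ in the log-determinant [10, 11], and Nikolov's rounding algorithm loses at most $k+o(k)$ [12]. Determinantal rounding is accurate when $k$ is large compared with the effective dimension [13]. These arguments treat each sensor as a single vector. The fact that a greedy step removes only one dimension also underlies convergence results for reduced bases [14]. For unweighted coverage by sets of three elements, a ratio of $5/6$ is known [15]. We know of no earlier uniform guarantee above $1-1/e$ for the D-optimal criterion with any $n_t\ge2$.

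**Contributions.** We derive an upper bound on the optimal criterion from averages of posterior covariances. We use it to prove (i) an explicit guarantee with the sharp leading constant $1-(1-1/n_t)^{n_t}$; (ii) an additive improvement of the classical guarantee that needs no rank assumption; and (iii) a uniform improvement on $1-1/e$, with its exact asymptotic size. We also show that the improvement available to any efficient algorithm decays polynomially in $n_t$.

**Paper overview.** Section 2 recalls the design problem and the classical analysis. Section 3 presents the new upper bound, and section 4 states the guarantees. Section 5 gives a model problem showing their sharpness. Section 6 lists open questions. The longer proofs are in Appendix A.

## 2. Background

### 2.1. The D-optimal criterion

Consider a parameter in a Hilbert space, with Gaussian prior covariance $\mathcal C_{\rm pr}$ and a bounded linear parameter-to-observable map $F$. There are $n_s$ candidate sensors. Sensor $j$ takes
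$$r:=n_t$$
readings, with independent Gaussian errors of variance $\sigma_j^2$. Let $E_j$ be the coordinate projection onto these readings. As in [1], set
$$Z_j=\sigma_j^{-2}\,\mathcal C_{\rm pr}^{1/2}F^*E_jF\,\mathcal C_{\rm pr}^{1/2},\qquad H(S)=\sum_{j\in S}Z_j,\qquad J(S)=\log\det(I+H(S)).$$
The expected information gain of the design $S$ is $J(S)/2$ [1].

We restrict all operators to the finite-dimensional span of the ranges of the $Z_j$. They are then positive semidefinite matrices of rank at most $r$. Every such family comes from some linear inverse problem, and we assume nothing further.

Fix a budget $k\le n_s$ and an optimal design $S^*$ with $|S^*|=k$. Write
$$J^*=J(S^*),\qquad v=J^*/k,$$
and assume $J^*>0$. The *efficiency* of a design $S$ is $J(S)/J^*$.

For $X\succeq0$, the eigenvalues of $\Sigma X$ increase with $\Sigma\succ0$ in the Loewner order. Adding one term at a time therefore gives, for $N\succ0$ and $X_i\succeq0$,
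$$\log\det\Big(N+\sum_iX_i\Big)\le\log\det N+\sum_i\log\det(I+N^{-1}X_i).\tag{2.1}$$

### 2.2. Greedy sensor placement

Start from $S_0=\emptyset$. Given $S_t$, define
$$\Sigma_t=(I+H(S_t))^{-1},\qquad m_j(t)=\log\det(I+\Sigma_tZ_j).$$
Thus $\Sigma_t$ is the posterior covariance in coordinates that whiten the prior.

**Algorithm 1.** For $t=1,\dots,k$, choose $j_t\notin S_{t-1}$ maximizing $m_j(t-1)$, and set $S_t=S_{t-1}\cup\{j_t\}$. Ties are broken arbitrarily. Return $S_k$.

For the analysis we continue the iteration up to $t=n_s$. The gains
$$g_t=m_{j_t}(t-1)=J(S_t)-J(S_{t-1})$$
are nonincreasing, and $g_k\le v$. For $y\ge0$, let $\tau(y)=\#\{t:g_t>y\}$. Then
$$m_j(\tau(y))\le y\quad\text{if }j\notin S_{\tau(y)},\qquad\qquad m_j(t)\le r\log2\quad\text{if }j\in S_t.\tag{2.2}$$
The first inequality is the greedy rule. The second holds because $Z_j\preceq\Sigma_t^{-1}$ and $Z_j$ has rank at most $r$.

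### 2.3. The classical bound and its defect

Define the *defect* at level $y$ by
$$D(y)=J(S_{\tau(y)})+ky-J^*.$$
By (2.1) and (2.2), $J(S_{\tau(y)}\cup S^*)\le J(S_{\tau(y)})+y\,|S^*\setminus S_{\tau(y)}|$. Hence
$$D(y)\ \ge\ \big[J(S_{\tau(y)}\cup S^*)-J^*\big]+y\,|S^*\cap S_{\tau(y)}|\ \ge\ 0.\tag{2.3}$$
The inequality $D\ge0$ is the basis of [4]. We need its consequence with the defect retained.

**Lemma 2.1.** *If $g_k=0$, then $J(S_k)=J^*$. Otherwise,*
$$J(S_k)\ge J^*-kg_k\log\frac v{g_k}+g_k\int_{g_k}^v\frac{D(y)}{y^2}\,dy.$$

*Proof.* The first claim follows from $D(0)\ge0$. For the second,
$$\int_{g_k}^\infty\frac{J(S_{\tau(y)})}{y^2}\,dy=\sum_{t\le k}g_t\Big(\frac1{g_k}-\frac1{g_t}\Big)=\frac{J(S_k)}{g_k}-k.$$
Restrict the integral to $[g_k,v]$ and substitute $J(S_{\tau(y)})=J^*-ky+D(y)$. ∎

Since $x\log(1/x)\le1/e$, dropping the integral recovers the efficiency $1-1/e$.

## 3. Upper bounds from averaged posterior covariances

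The classical argument compares $S^*$ with one posterior covariance $\Sigma_t$ at a time. We compare it with an average of several. Such an average need not belong to any design, so this step has no counterpart for general submodular functions.

For $w\in[0,1]$, let
$$h_t(w)=\log\det(I+w\,\Sigma_{t-1}Z_{j_t}).$$
This is the increase in the relaxed criterion of [1] when the $t$th greedy sensor is added with weight $w$. In particular, $h_t(0)=0$ and $h_t(1)=g_t$.

**Theorem 3.1.** *Let $T$ be a random integer with $t_0\le T\le n_s$, where $t_0\ge0$ is fixed, and let $p_t=\mathbb P(T<t)$. Then*
$$J^*\le\sum_{t=1}^{n_s}\big[g_t-h_t(p_t)\big]+\sum_{j\in S^*\setminus S_{t_0}}\log\mathbb E\,e^{m_j(T)}.\tag{3.1}$$
*Moreover, for $p\in[0,1]$,*
$$g_t-h_t(p)\le-r\log\big(1-(1-p)(1-e^{-g_t/r})\big).\tag{3.2}$$

*Proof.* See Appendix A.1.

A deterministic $T$ gives the classical bound, in which each included step is charged its full gain. Under (3.2), a step that is omitted with probability $p$ is charged at most $r\log(1/p)$, however large its gain is. This is how low rank enters the analysis.

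## 4. Guarantees for the greedy algorithm

Throughout, let
$$q=1-\frac1r,\qquad\alpha_r=1-q^r.$$
Thus $\alpha_1=1$, $\alpha_2=3/4$ and $\alpha_3=19/27$. The expansion $r\log q=-1-\sum_{i\ge1}r^{-i}/(i+1)$ gives
$$\frac1{2er}\le\alpha_r-\Big(1-\frac1e\Big)\le\frac1r,\qquad\alpha_r=1-\frac1e+\frac1{2er}+O(r^{-2}).\tag{4.1}$$

### 4.1. Sensors of bounded rank

**Theorem 4.1.** *For $r\ge2$ and every budget $k$,*
$$J(S_k)\ge\alpha_rJ^*-k\log\Big(1+\frac{g_k}{r-1}\Big).$$
*For $r=1$, we have $J(S_k)\ge J^*-2k\,(1+\log(1+v))$.*

*Proof.* See Appendix A.2.

Since $g_k\le v$, the correction is logarithmic in $v$, while $J^*=kv$. The guaranteed efficiency therefore tends to $\alpha_r$ as $v\to\infty$, uniformly in $k$, $n_s$ and the parameter dimension. Section 5 shows that $\alpha_r$ cannot be increased. The limit is $75\%$ for two observation times and about $70.4\%$ for three, against the classical $63.2\%$.

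### 4.2. Sensors of arbitrary rank

Theorem 4.1 gives no improvement when $v$ is small compared with $r$. The next result covers that range.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, whatever the ranks of the $Z_j$,*
$$J(S_k)\ge\Big(1-\frac1e\Big)J^*+c\,k\log\Big(1+\frac{J^*}k\Big).$$

*Proof.* See Appendix A.3.

The proof distinguishes two cases. If the greedy sensors owe much of their gain to very precise readings, averaging the covariances produces a large defect. If they do not, their information is spread over too many directions for $S^*$ to make it all redundant, and (2.3) produces a large defect.

### 4.3. Worst-case efficiency

Let $\rho_r$ be the infimum of $J(S_k)/J^*$ over all dimensions, all families of rank at most $r$, all budgets, and all ways of breaking ties. Combining the last two theorems gives our main result.

**Theorem 4.3.** *There is an absolute constant $c_1>0$ such that, for every $r\ge1$,*
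$$1-\frac1e+\frac{c_1}r\le\rho_r\le1-\Big(1-\frac1r\Big)^r.$$
*As $r\to\infty$,*
$$\rho_r=1-\frac1e+\frac1{2er}+O\Big(\frac{\log\log r}{r\log r}\Big).$$

*Proof.* See Appendix A.4.

Other algorithms may do better, but their advantage must also decay polynomially.

**Theorem 4.4.** *There is an absolute constant $C$ such that the following holds for each fixed $r\ge2$. Unless* NP ⊆ BPP, *no polynomial-time algorithm attains efficiency $1-1/e+C\sqrt{\log r/r}$ on all instances with rational $Z_j$ of rank at most $r$.*

*Proof.* See Appendix A.5. The argument is a version of Feige's reduction [7], followed by random sparsification in the manner of Trevisan [16].

**Discussion.**

1. The bounds need no spectral decay and do not depend on the discretization.
2. Algorithm 1 uses exact gains. Factors of all the $Z_j$ can be computed with $n_sn_t$ adjoint solves and applications of the prior, after which no further PDE solves are needed.
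3. The values of $c$ and $c_1$ produced by our proof are extremely small. Theorems 4.2 and 4.3 determine the order of the improvement, and Theorem 4.3 its asymptotic constant. For numerical use, the relevant statements are Theorems 3.1 and 4.1.

## 5. Model problem

The following family adapts the classical row-and-column example for greedy coverage [17]. The optimal sensors are made more precise than the greedy ones in every coordinate, which keeps the example nearly extremal at finite noise levels. The construction is algebraic and is not derived from a PDE.

**Proposition 5.1.** *Let $r\ge2$, $L>0$ and $\ell=\log(1+e^L)$. For every multiple $k$ of $r$, there is a family of diagonal matrices of rank $r$ with $rL\le v\le4r\ell$ and*
$$\frac{J(S_k)}{J^*}\le\frac{\alpha_r}{\alpha_r+(1-\alpha_r)L/\ell}.$$

*Proof.* First let $k=r$. Index the coordinates by $(i,j)\in\{1,\dots,r\}^2$, and put $x_i=\ell q^{\,i-1-r}$. There are $2r$ sensors:

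- Row sensor $i$ has the diagonal entry $e^{x_i}-1$ at $(i,j)$, for every $j$.
- Column sensor $j$ has the diagonal entry $e^{x_i+L}$ at $(i,j)$, for every $i$.

Suppose that rows $1,\dots,i-1$ have been chosen. Row $i$ gains $rx_i$, which is more than any later row. A column gains
$$(i-1)\ell+\sum_{i'\ge i}\log(1+e^{x_{i'}+L})<r\ell+\sum_{i'\ge i}x_{i'}=rx_i.$$
So Algorithm 1 chooses all the rows, and $J(S_k)=r^2\ell(q^{-r}-1)$. The columns give $J^*\ge r^2[\ell(q^{-r}-1)+L]$. This proves the efficiency bound and $v\ge rL$. Also $v\le g_1=r\ell q^{-r}\le4r\ell$.

For larger $k$, take a direct sum of $k/r$ copies. Once the rows of a copy are used up, its columns gain only $r\ell<rx_r$. The first $k$ choices are therefore again the rows. ∎

Letting $L\to\infty$ shows that $\rho_r\le\alpha_r$ and that the leading constant in Theorem 4.1 is sharp.

Taking $L=\log r$ gives $v\asymp r\log r$ and an efficiency of at most $1-1/e+O(1/r)=1-1/e+O(\log v/v)$. The additive term in Theorem 4.2 is thus of optimal order as $v\to\infty$.

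## 6. Conclusion

The number of observation times controls the quality of greedy D-optimal designs. For informative sensors it takes the place of the budget in the classical bound. At all noise levels it yields an improvement of order $1/n_t$.

Several questions remain. What is the exact value of $\rho_r$ for small $r$, such as $r=3$? What is the best constant in Theorem 4.2? Where between the orders $1/r$ and $\sqrt{\log r/r}$ does the best polynomial-time improvement lie?

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

The determinant is not convex, but it satisfies Jensen's inequality along Loewner chains.

**Lemma A.1.** *If $A_0\succeq A_1\succeq\dots\succeq A_N\succ0$ and $(\theta_i)$ is a probability vector, then $\det\sum_i\theta_iA_i\le\sum_i\theta_i\det A_i$.*

*Proof.* For $A\succeq B\succ0$, the polynomial $\theta\mapsto\det(B+\theta(A-B))$ has nonnegative coefficients, so it is convex on $[0,1]$. This settles the case of two matrices. In general, the normalized average of $A_1,\dots,A_N$ is $\preceq A_0$, and induction applies. ∎

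Let $\bar\Sigma=\mathbb E\,\Sigma_T$. Since $\bar\Sigma\preceq\Sigma_{t_0}$,
$$I+H(S^*)\preceq\bar\Sigma^{-1}+H(S^*\setminus S_{t_0}).$$
Apply (2.1), and then Lemma A.1 to each chain $A_t=I+Z_j^{1/2}\Sigma_tZ_j^{1/2}$. This gives
$$J^*\le-\log\det\bar\Sigma+\sum_{j\in S^*\setminus S_{t_0}}\log\mathbb E\,e^{m_j(T)}.$$

To bound the first term, set $B_t=\mathbb E\,\Sigma_{\min(T,t)}$ and $\Delta_t=\Sigma_{t-1}-\Sigma_t$. Then $B_0=I$, $B_{n_s}=\bar\Sigma$, and
$$B_t=B_{t-1}-(1-p_t)\Delta_t,\qquad B_{t-1}\succeq\Sigma_{t-1}\succ\Delta_t\succeq0.$$
Consequently,
$$\begin{aligned}
\frac{\det B_t}{\det B_{t-1}}&=\det\big(I-(1-p_t)\Delta_t^{1/2}B_{t-1}^{-1}\Delta_t^{1/2}\big)\\
&\ge\det\big(I-(1-p_t)\Sigma_{t-1}^{-1}\Delta_t\big)\\
&=\det(\Sigma_{t-1}^{-1}+p_tZ_{j_t})\,\det\Sigma_t=e^{h_t(p_t)-g_t}.
\end{aligned}$$
Multiplying over $t$ proves (3.1).

Write the nonzero eigenvalues of $\Sigma_{t-1}Z_{j_t}$, padded with zeros, as $e^{\ell_1}-1,\dots,e^{\ell_r}-1$. Then $\sum_i\ell_i=g_t$ and
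$$g_t-h_t(p)=-\sum_{i=1}^r\log\big(p+(1-p)e^{-\ell_i}\big).$$
The function $\ell\mapsto-\log(p+(1-p)e^{-\ell})$ is concave, so Jensen's inequality gives (3.2). ∎

### A.2. Proof of Theorem 4.1

Let $y\ge r\log2$ and $s>0$. Draw $\xi$ from $[y,y+s]$ with density proportional to $e^{-\xi}$. Apply Theorem 3.1 with $T=\tau(\xi)$ and $t_0=0$, so that $1-p_t=\mathbb P(\xi<g_t)$.

By (2.2), $m_j(T)\le\xi$ for every $j$, whether or not it has been chosen. Also
$$\mathbb E\,e^\xi=\frac{s\,e^y}{1-e^{-s}}\le(1+s)e^y.$$
Writing $\kappa_t=g_t-h_t(p_t)$, we obtain
$$J^*\le ky+k\log(1+s)+\sum_t\kappa_t.\tag{A.1}$$
Always $\kappa_t\le g_t$, and $\kappa_t=0$ if $g_t\le y$. If $y<g_t\le\min\{y+s,rs\}$, then
$$(1-p_t)(1-e^{-g_t/r})=\frac{1-e^{-(g_t-y)}}{1-e^{-s}}\,(1-e^{-g_t/r})\le1-e^{-(g_t-y)},$$
and (3.2) yields
$$\kappa_t\le r(g_t-y).\tag{A.2}$$
Let $U(y)=\sum_t(g_t-y)_+$, and note that $kg_k+U(g_k)=J(S_k)$.

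*Case 1: $r\ge2$ and $g_k\ge r\log2$.* Choose $s=y/(r-1)$, so that $y+s=rs=y/q$. The bounds on $\kappa_t$ combine to
$$\kappa_t\le r(g_t-y)_+-(r-1)(g_t-y/q)_+,$$
because the right side equals $g_t$ when $g_t\ge y/q$. Hence, for all $y\ge g_k$,
$$J^*\le ky+k\log\Big(1+\frac y{r-1}\Big)+r\big[U(y)-q\,U(y/q)\big].$$
Take $y=g_k/q^i$, multiply by $q^i/r$, and sum over $i=0,\dots,r-1$. The weights add up to $\alpha_r$, and the terms in $U$ telescope. By concavity, $q^i\log(1+x/q^i)\le\log(1+x)$. Therefore
$$\alpha_rJ^*\le kg_k+k\log\Big(1+\frac{g_k}{r-1}\Big)+U(g_k),$$
which is the claim.

*Case 2: $r\ge2$ and $g_k<r\log2$.* By Lemma 2.1 we may assume $g_k>0$. Applying $\log x\le x-1$ at $x=q^rv/g_k$ gives
$$g_k\log\frac v{g_k}\le q^rv+g_k(-r\log q-1)\le q^rv+\frac{g_k}{2(r-1)}.$$
Here $g_k/(r-1)<2$, and $x/2\le\log(1+x)$ on $[0,2]$. Lemma 2.1 now gives the claim.

*Case 3: $r=1$.* Put $u=J(S_k)/k$, $y=\max\{g_k,\log2\}$ and $s=yu$. By (A.2), $\kappa_t\le(g_t-y)_+$ unless $g_t>\max\{y,s\}$. There are at most $J(S_k)/s$ such steps, and each contributes at most $y$ more, for a total of at most $k$.

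Furthermore, $ky+U(y)\le J(S_k)+k\log2$ and $1+yu\le(1+v)^2$. So (A.1) gives
$$J^*\le J(S_k)+k\big(1+\log2+2\log(1+v)\big),$$
which implies the claim. ∎

### A.3. Proof of Theorem 4.2

For $s>0$ and $X\succeq0$, define
$$\Lambda_s(X)=\log\det(I+X)-\log\det(I+e^{-s}X).$$
This is increasing in the eigenvalues of $X$, and each eigenvalue contributes at most $s$.

**Lemma A.2.** *If $X,Y\succeq0$ and $\Lambda=\Lambda_s(X)>0$, then*
$$\log\det(I+Y+X)-\log\det(I+Y)\ge\Lambda\exp\Big(-\frac{s\log\det(I+Y)}\Lambda\Big).$$

*Proof.* Let $R=(I+Y)^{-1/2}$ and $P=\log(I+X)-\log(I+e^{-s}X)$. Then $0\preceq P\preceq sI$ and $\operatorname{tr}P=\Lambda$.

Let $(e_i)$ be an orthonormal eigenbasis of $RXR$. Since $\|Re_i\|\le1$, Jensen's inequality gives
$$\log(1+\langle Re_i,XRe_i\rangle)\ge\langle Re_i,\log(I+X)Re_i\rangle\ge\langle Re_i,PRe_i\rangle.$$
Summing shows that the left side of the lemma is at least $\operatorname{tr}(R^2P)$.

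Now pass to an eigenbasis of $Y$, with eigenvalues $\nu_i$. The weighted arithmetic-geometric mean inequality gives
$$\operatorname{tr}(R^2P)=\sum_i\frac{P_{ii}}{1+\nu_i}\ge\Lambda\exp\Big(-\frac1\Lambda\sum_iP_{ii}\log(1+\nu_i)\Big).$$
Since $P_{ii}\le s$, the lemma follows. ∎

Put $\varepsilon=J(S_k)/J^*-(1-1/e)\ge0$. We must show that $\varepsilon\ge c\log(1+v)/v$. Since $\log(1+v)\le v$, we may assume $\varepsilon\le10^{-4}$.

*Step 1: a window of greedy steps.* With $x=g_k/v$, Lemma 2.1 reads
$$\varepsilon\ge\frac1e-x\log\frac1x+\frac xk\int_{g_k}^v\frac{D(y)}{y^2}\,dy.$$
Outside $(1/4,1/2)$ we have $x\log(1/x)\le\frac12\log2<1/e-0.02$. Hence $x\in(1/4,1/2)$, and
$$\int_{v/2}^vD(y)\,dy\le4\varepsilon kv^2.\tag{A.3}$$
So there are levels $a\in[0.6v,0.62v]$ and $b\in[0.82v,0.84v]$ with
$$D(a),\,D(b)\le200\,\varepsilon kv\le0.02\,kv.$$
Note that $b\le1.4a$. Let $W=\{t:a<g_t\le b\}$. The total gain of these steps is
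$$G=\sum_{t\in W}g_t=k(b-a)+D(a)-D(b)\in[0.18\,kv,\ 0.26\,kv].$$
For $s>0$, put $Q_s=\sum_{t\in W}h_t(e^{-s})$.

*Step 2: a small $Q_s$ forces a large defect.* We claim that
$$Q_s\le0.058\,kv\quad\Longrightarrow\quad\varepsilon\ge10^{-4}e^{-20s}.\tag{A.4}$$
Write $A=S_{\tau(a)}$, $B=S_{\tau(b)}$ and $\Sigma=\Sigma_{\tau(b)}$, so that $A\setminus B=\{j_t:t\in W\}$. Set
$$X_t=\Sigma^{1/2}Z_{j_t}\Sigma^{1/2},\qquad X=\sum_{t\in W}X_t,\qquad Y=\Sigma^{1/2}H(S^*\setminus B)\,\Sigma^{1/2}.$$
Then $\log\det(I+X)=G$ and $\log\det(I+Y)\le kv$.

Let $t\in W$. Since $j_t\notin B$, (2.2) gives $\log\det(I+X_t)\le b\le1.4g_t$. Since $\Sigma\succeq\Sigma_{t-1}$, we also have $\Lambda_s(X_t)\ge g_t-h_t(e^{-s})$. Subtracting,
$$\log\det(I+e^{-s}X_t)\le0.4\,g_t+h_t(e^{-s}).$$
By (2.1), it follows that $\Lambda_s(X)\ge0.6\,G-Q_s\ge kv/20$. The bound in Lemma A.2 increases with $\Lambda$, so
$$\log\det(I+Y+X)-\log\det(I+Y)\ge\frac{kv}{20}\,e^{-20s}.$$

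The left side equals
$$\log\det\big(I+H(A\cup S^*)+H(S^*\cap(A\setminus B))\big)-J(B\cup S^*).$$
By (2.1) and (2.2), each sensor that is counted twice adds at most $b$. Using (2.3), this expression is therefore at most
$$J(A\cup S^*)-J^*+b\,|S^*\cap A|\le1.4\,D(a)\le280\,\varepsilon kv.$$
This proves (A.4).

*Step 3: a large $Q_s$ forces a large defect.* We claim that, for $0<s\le v/10$,
$$\frac{Q_s}{kv}\le\frac{4\varepsilon v}s+\frac{\log2}{2s}+\frac sv.\tag{A.5}$$
Fix $y\in[v/2,v]$. In Theorem 3.1 take $t_0=\tau(y+s)$. Let $T=t_0$ with probability $e^{-s}$, and $T=\tau(y)$ otherwise. The first sum in (3.1) is then
$$J(S_{\tau(y)})-\sum_{t:\,y<g_t\le y+s}h_t(e^{-s}).$$
For $j\in S^*\setminus S_{\tau(y)}$, (2.2) gives $\mathbb E\,e^{m_j(T)}\le e^{-s}e^{y+s}+e^y=2e^y$. The other sensors of $S^*\setminus S_{t_0}$ satisfy $m_j(T)\le y+s$, and their number is
$$N(y)=\#\{t:\ j_t\in S^*,\ y<g_t\le y+s\}.$$
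Thus (3.1) implies
$$\sum_{t:\,y<g_t\le y+s}h_t(e^{-s})\le D(y)+k\log2+sN(y).$$

Integrate over $y\in[v/2,v]$. Each $t\in W$ is counted on the whole interval $[g_t-s,g_t)$, and $\int N(y)\,dy\le ks$. By (A.3),
$$sQ_s\le4\varepsilon kv^2+\tfrac12kv\log2+ks^2,$$
which is (A.5).

*Step 4: the choice of $s$.* Suppose first that $v\ge1000$. Take $s=\max\{20,\frac1{40}\log v\}$, so that $s\le v/50$. The last two terms in (A.5) add up to less than $0.038$. Hence either $4\varepsilon v/s>0.02$, or (A.4) applies. These alternatives give, respectively,
$$\varepsilon\ge\frac{\log v}{8000\,v}\qquad\text{or}\qquad\varepsilon\ge10^{-4}\min\{e^{-400},v^{-1/2}\}.$$

Suppose next that $v<1000$, and take $s=1002$. For $t\in W$ we have $g_t<1000$, so
$$h_t(e^{-s})\le e^{-s}\operatorname{tr}(\Sigma_{t-1}Z_{j_t})\le e^{-s}(e^{g_t}-1)\le e^{-2}g_t.$$
Then $Q_s\le e^{-2}G<0.058\,kv$, and (A.4) bounds $\varepsilon$ below by an absolute constant.

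In every case, $\varepsilon\ge c\log(1+v)/v$ for an absolute $c>0$. ∎

### A.4. Proof of Theorem 4.3

The upper bound is trivial for $r=1$ and follows from Proposition 5.1 for $r\ge2$. Since $\rho_1\ge\rho_2$, it suffices to prove the lower bounds for $r\ge2$. Theorems 4.1 and 4.2 give
$$\frac{J(S_k)}{J^*}\ge\max\Big\{\alpha_r-\frac1v\log\Big(1+\frac v{r-1}\Big),\ \ 1-\frac1e+c\,\frac{\log(1+v)}v\Big\}.$$
The first expression increases with $v$, and the second decreases.

If $v\ge120(r-1)$, the first expression is at least
$$\alpha_r-\frac1{8e(r-1)}\ge1-\frac1e+\frac1{4er},$$
by (4.1) and $(\log121)/120<1/(8e)$. Otherwise, the second is at least $1-1/e+c/(30r)$. This gives $c_1$.

For the asymptotic statement, put $v_r=c\,r\log r$ and take $r$ so large that $v_r\ge r$. If $v\le v_r$, the second expression is at least $1-1/e+1/r\ge\alpha_r$. If $v\ge v_r$, the first is at least
$$\alpha_r-\frac{\log(1+2c\log r)}{c\,r\log r}.$$
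Together with $\rho_r\le\alpha_r$ and (4.1), this completes the proof. ∎

### A.5. Proof of Theorem 4.4

We use the hardness of label cover [7, 18, 19]. An instance consists of a biregular bipartite graph with parts $A$ and $B$, label sets $L_A$ and $L_B$, and a map $\pi_{ab}:L_A\to L_B$ for each edge. A labeling satisfies the edge $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. There is an absolute constant $C_0$ such that, for each fixed $\delta\in(0,1/2)$ and label sets of size at most $\delta^{-C_0}$, it is NP-hard to distinguish between:

- (yes) some labeling satisfies every edge;
- (no) every labeling satisfies at most a fraction $\delta$ of the edges.

By enlarging $C$, we may assume $r\ge20$. Take $\delta=r^{-7}$ and $k=|A|$. The sensors are the pairs $(a,\sigma)\in A\times L_A$.

A random *item* consists of a uniform vertex $b\in B$, independent uniform neighbors $a_1,\dots,a_r$ of $b$, and a uniform map $\omega:L_B\to\{1,\dots,r\}$. The sensor $(a,\sigma)$ *sees* the item if $a=a_i$ and $\omega(\pi_{ab}(\sigma))=i$ for some $i$. By biregularity this has probability $1/k$. In the yes case, the $k$ sensors of a satisfying labeling together see every item.

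In the no case, fix any $k$ sensors. Let $K_a$ be the set of labels chosen at $a$, and put $P_i=\pi_{a_ib}(K_{a_i})$. Since $\mathbb E|K_{a_i}|=1$, the probability that some $|K_{a_i}|$ exceeds $r^2$ is at most $1/r$.

For $i\ne i'$, the probability that $K_{a_i}$ and $K_{a_{i'}}$ both have size at most $r^2$ and $P_i\cap P_{i'}\neq\emptyset$ is at most $r^4\delta$. To see this, label each $a$ uniformly from $K_a$. Label each $b$ by projecting a uniform element of $K_{a'}$, for a uniform neighbor $a'$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least $r^{-4}$ times the probability in question, and is at most $\delta$.

The sets $P_i$ are therefore pairwise disjoint with probability at least $1-2/r$. When they are, the item is unseen with conditional probability $q^{\sum_i|P_i|}$. Since $\mathbb E\sum_i|P_i|\le r$, Jensen's inequality shows that the $k$ sensors see the item with probability at most $\alpha_r+2/r$.

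Now draw $n=\lceil kr/4\rceil$ independent items, and treat them as coordinates. Each sensor retains the first $r$ items that it sees, or all of them if there are fewer.

- In the no case, there are at most $(e|L_A|)^k$ designs. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every design retains at most $n\big(1-1/e+O(\sqrt{\log r/r})\big)$ items.
- In the yes case, the number $M$ of items seen by a sensor has mean and variance at most $r/2$. Hence $\mathbb E(M-r)_+\le\operatorname{Var}(M)/(2r)\le1/4$. By Markov's inequality, with probability at least $0.9$ the satisfying design retains at least $n-2.5k\ge n(1-10/r)$ items.

Let $\lambda=(2k)^r$, and let $Z_j$ be $\lambda$ times the coordinate projection onto the items retained by sensor $j$. These matrices have rank at most $r$. A design $S$ of $k$ sensors that retains $N$ items in total satisfies
$$N\log\lambda\le J(S)\le N\log(1+k\lambda)\le(1+1/r)\,N\log\lambda.$$
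For a large enough absolute constant $C$, an algorithm with efficiency $1-1/e+C\sqrt{\log r/r}$ would thus distinguish the two cases with probability at least $0.9$. This would imply NP ⊆ BPP. ∎
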